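# How Short Can a Reuse Certificate Be? Minimax and Adaptive Transport with Uncertain Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An archive of experiments can certify an effect in a new setting even when each study's mechanism is known only to lie in a set. The existing certificate allows the study weights to depend on the outcomes, but its radius can exceed the optimum by an unbounded factor. In the same model and at the same confidence level, we construct a certificate that is never larger, for any weights and any data. For connected mechanism sets, the resulting interval is within a factor $4\kappa+2$ of the minimax half-length over all procedures. The shape parameter $\kappa$ equals one for balls, so the factor is then six in every dimension and for every archive. A second-order cone program gives such a guarantee with a larger constant. Linear dependence on $\kappa$ is unavoidable for certificates based on worst-case bias. The same interval also adapts. For balls, it is optimal at every local slope of the effect surface, up to a factor of order the square root of dimension times a logarithm. In the affine model this holds at every individual surface and for arbitrary connected sets.

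## 1 Introduction

A rule that refuses to reuse an archive sends its user to run a new experiment. That cost is justified if the archive cannot support the target. It is wasted if the refusal comes from a loose error bound.

Consider an agency with a hundred trials of a tutoring program and one new district. The program's effective intensity at each site is known only approximately. Pooling the trials should reduce sampling error. A clear trend should permit some extrapolation. If effects barely vary with intensity, uncertainty about intensity should matter little.

The main theorem of Anonymous (2026), which we call the source paper, captures none of these gains. Their Theorem 5.2 states that any outcome-dependent simplex weights $\alpha$ have target error at most

$$R_\infty(\alpha)=\sup_{m_j\in U_j}\Big\{L\|m_\star-\bar m_\alpha\|+\frac H2\sum_i\alpha_i\|m_i-\bar m_\alpha\|^2\Big\}+\sum_i\alpha_i(\beta_i+qs_i) \tag{1.1}$$

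with probability at least $1-\eta-\zeta$. Here $\bar m_\alpha=\sum_i\alpha_im_i$ and $q=\sqrt{2\log(2K/\zeta)}$. Section 3 defines the other symbols. The source paper determines the minimax rate only for a single known source location, and observes that (1.1) misses that rate.

The obstacle to a general theory is nonconvexity. An unknown surface is evaluated at unknown points, and the possible effect vectors need not form a convex set. Our contributions are:

(i) **A certificate that dominates.** It covers all outcome-dependent real weights and never exceeds (1.1) on the simplex (Theorem 5.1).

(ii) **A matching bound for general archives.** One convex program determines the minimax half-length within a factor $4\kappa+2$, with curvature, mechanism uncertainty, nuisance bias and unequal noise all present (Theorem 5.2).

(iii) **The limit of worst-case bias accounting.** The factor has the right order in $\kappa$ (Theorem 5.5).

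(iv) **Adaptation to the surface.** The same interval is nearly optimal at every local slope. For arbitrary connected sets it is nearly optimal surface by surface, up to a second-order allowance that vanishes when $H=0$ (Theorems 5.6–5.7).

Section 2 reviews related work. Sections 3–4 give the model and the rule, Section 5 the guarantees, and Section 6 three examples. Section 7 discusses the limits. All proofs are in Appendix A.

## 2 Literature Review

Three strands are relevant. For convex parameter sets, Donoho (1994) and Armstrong & Kolesár (2018) show that affine intervals are nearly minimax. Ishihara & Kitagawa (2021) use related ideas to aggregate studies with observed characteristics. This theory covers known mechanisms, and we use its duality argument. For convex symmetric classes, it also shows that honest intervals cannot be much shorter at the center of the class than in the worst case (Low, 1997; Cai & Low, 2004b; Armstrong & Kolesár, 2018).

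For a union of $N$ convex sets, Cai & Low (2004a) and Juditsky & Nemirovski (2018) combine pairwise affine procedures, at a cost that grows with $\log N$. Cai & Low also show that linear rules can fail on such unions. Our contrasts in Section 4.2 follow their pairwise idea. Their theorems do not apply directly, since our model need not be a finite union of convex sets. Bekri et al. (2023) design estimators for linear models with an uncertain observation matrix, a setting related to our case $H=0$.

Simultaneous inference protects against arbitrary selection (Berk et al., 2013), and we obtain selection safety in that way, as does the source paper. Our new step is to compare convex relaxations with the actual model. We add a suitable common surface to two competing worlds, so that moving the mechanisms inside their sets realizes the biases that the relaxation allows.

## 3 Decision Problem

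### 3.1 Archive and assumptions

We use the source paper's model. Index the $K\ge1$ compatible sources by $i$ and the target by $\star$, and let $j$ range over both. Mechanisms $m_j$ lie in a compact convex set $\mathcal M\subset\mathbb R^p$ with nonempty interior and Euclidean diameter $D$. Effects are $\tau_j=\mu(m_j)$, and we observe

$$\widehat\tau_i=\tau_i+b_i+\xi_i,\qquad |b_i|\le\beta_i .$$

The design information $\mathcal D$ determines the envelopes $\beta_i$, noise scales $s_i>0$, and nonempty compact sets $U_j\subseteq\mathcal M$.

**Assumption 3.1 (Mechanism sets).** With probability at least $1-\eta$, $m_j\in U_j$ for every $j$.

**Assumption 3.2 (Smoothness).** The surface $\mu$ belongs to the class $\mathcal F$ of $C^1$ functions whose gradient has norm at most $L$ and is $H$-Lipschitz. Here $L>0$ and $H\ge0$.

**Assumption 3.3 (Noise).** Given $\mathcal D$, the $\xi_i$ are independent and $\mathbb E(e^{\lambda\xi_i}\mid\mathcal D)\le e^{\lambda^2s_i^2/2}$ for all real $\lambda$.

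Put $\beta_\star=0$. The possible vectors of target effect and biased source effects are

$$\Theta(\mu)=\prod_j\big(\mu(U_j)+[-\beta_j,\beta_j]\big),\qquad \Theta(\mathcal G)=\bigcup_{\mu\in\mathcal G}\Theta(\mu),\qquad\Theta=\Theta(\mathcal F).$$

If the $U_j$ are connected, each $\Theta(\mu)$ is a product of intervals. We write $\theta_C$ for the source coordinates of $\theta$, and set

$$\|\theta\|_s=\Big(\sum_i\theta_i^2/s_i^2\Big)^{1/2},\qquad \sigma=\Big(\sum_is_i^{-2}\Big)^{-1/2}.$$

### 3.2 Shape and benchmark

Let $r_j$ be the diameter of $U_j$. Its width along a unit vector $u$ is $\operatorname{wid}_j(u)=\max_{m,m'\in U_j}\langle u,m-m'\rangle$. With $0/0=1$, define

$$\kappa=\min_{\|u\|=1}\max_j\frac{r_j}{\operatorname{wid}_j(u)},\qquad \bar\kappa=\sup_{\|u\|=1}\max_j\frac{r_j}{\operatorname{wid}_j(u)} .$$

Both equal one for balls of arbitrary radii, including points.

Let $\mathbb P_\theta$ make the $\widehat\tau_i$ independent $\mathsf N(\theta_i,s_i^2)$. A possibly randomized interval $J$ is *honest* if $\mathbb P_\theta(\theta_\star\in J)\ge1-\zeta$ for every $\theta\in\Theta$. For nonempty $\mathcal G\subseteq\mathcal F$, define

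$$\mathcal R^*(\mathcal G)=\inf\Big\{\delta:\ \text{some honest }J\text{ has }\inf_{\theta\in\Theta(\mathcal G)}\mathbb P_\theta(\operatorname{length}J\le2\delta)\ge\tfrac23\Big\}.$$

This is the smallest tolerance at which any valid procedure can usually release on $\mathcal G$. The competitor may be nonlinear, tuned to $\mathcal G$, and valid only for Gaussian noise. The minimax half-length is $\mathcal R^*=\mathcal R^*(\mathcal F)$.

## 4 Operational Transport and Refusal

The rule restricts the noise along a finite list of directions, then reports the target effects that remain compatible. The directions depend only on $\mathcal D$. All auxiliary choices follow a fixed measurable rule.

### 4.1 Reference weights

Let $u_0$ attain $\kappa$. If $U_j$ is connected, choose an anchor $x_j\in U_j$ at which $\langle u_0,\cdot\rangle$ equals the midpoint of its range on $U_j$. Otherwise choose any point of $U_j$. Put $t=2\sqrt{\log(4/\zeta)}$. For real weights summing to one, define

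$$A(w)=\sup_{f\in\mathcal F}\Big\{f(x_\star)-\sum_iw_if(x_i)\Big\},$$

$$\bar R(w)=A(w)+Lr_\star+\sum_i|w_i|(\beta_i+Lr_i)+t\Big(\sum_iw_i^2s_i^2\Big)^{1/2}. \tag{4.1}$$

This function is finite, convex and coercive. Let $w^\circ$ minimize it, and put $R^\circ=\bar R(w^\circ)$.

### 4.2 Gradient cells

Cover $\{g:\|g\|\le L\}$ by nonempty convex subsets $Q_1,\dots,Q_N$ of diameter at most $\sigma/D$. The volumetric covering bound allows $N\le(1+4LD/\sigma)^p$. Set

$$\mathcal F_k=\{f\in\mathcal F:\nabla f(x_\star)\in Q_k\},\qquad P_k=\operatorname{conv}\Theta(\mathcal F_k),\qquad T=2\sqrt{\log(4N/\zeta)} .$$

For each ordered pair $(k,k')$, with $\sup\varnothing=-\infty$, let

$$\Omega_{kk'}=\sup\{d_\star:d\in P_{k'}-P_k,\ \|d\|_s\le3T\},$$

$$W_{kk'}=\{(d_i/s_i)_i:d\in P_{k'}-P_k,\ d_\star>\Omega_{kk'}\}.$$

The set $W_{kk'}$ is convex and misses the centered ball of radius $3T$. If it is nonempty, let $e^{kk'}$ be the unit vector toward the minimum-norm point of its closure. Otherwise put $e^{kk'}=0$. The projection inequality gives

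$$\langle e^{kk'},v\rangle\ge3T\qquad\text{for all }v\in W_{kk'}. \tag{4.2}$$

### 4.3 Certificate and release

Let $\Xi$ consist of the vectors $v\in\mathbb R^K$ satisfying

$$\max_i\frac{|v_i|}{s_i}\le q,\qquad |\langle w^\circ,v\rangle|\le t\Big(\sum_i(w_i^\circ s_i)^2\Big)^{1/2},\qquad \max_{k,k'}\Big|\sum_ie_i^{kk'}\frac{v_i}{s_i}\Big|\le T. \tag{4.3}$$

Call $\theta\in\Theta$ *compatible* if $\widehat\tau-\theta_C\in\Xi$. Let $\widehat I$ be the smallest closed interval containing $\theta_\star$ for all compatible $\theta$, and let $\widehat\rho$ be its half-length. The certificate for weights $w$ is

$$\widehat R(w)=\max_{x\in\widehat I}|x-\langle w,\widehat\tau\rangle| .$$

If $\widehat I$ is empty, set $\widehat\rho=\widehat R=0$.

**Algorithm 1 (Reuse at tolerance $\delta$).**

1. Construct $\Xi$ from the design information.
2. Observe $\widehat\tau$ and compute $\widehat I$. If it is empty, refuse and report an inconsistency.
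3. If $\widehat\rho\le\delta$, release the midpoint of $\widehat I$. Any weighted estimate with $\widehat R(w)\le\delta$ may be released instead.
4. Otherwise refuse and report $\widehat I$.

## 5 Main Results

Let $\mathcal E$ be the event that $\xi\in\Xi$ and $m_j\in U_j$ for all $j$. The same event supports every probabilistic guarantee for $\widehat I$ below.

### 5.1 A dominating certificate

**Theorem 5.1 (Selection safety and dominance).** *Under Assumptions 3.1–3.3, for any $\zeta\in(0,1)$, we have $\mathbb P(\mathcal E)\ge1-\eta-\zeta$. On $\mathcal E$, $\tau_\star\in\widehat I$ and, simultaneously for all $w\in\mathbb R^K$,*

$$|\tau_\star-\langle w,\widehat\tau\rangle|\le\widehat R(w)\le|\tau_\star-\langle w,\widehat\tau\rangle|+2\widehat\rho . \tag{5.1}$$

*For every data vector and every simplex vector $\alpha$,*

$$\widehat R(\alpha)\le R_\infty(\alpha),\qquad\widehat\rho\le R^\circ .$$

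This implies the source paper's Theorem 5.2. The extra constraints in (4.3) cost no confidence, because for $K\ge2$ independent sources the Bonferroni bound leaves at least $\zeta^2/4$ of the error budget unused.

### 5.2 A matching minimax bound

**Theorem 5.2 (Minimax certificate).** *If the mechanism sets are connected and $\zeta\le1/10$, then*

$$\mathcal R^*\le R^\circ\le(4\kappa+2)\,\mathcal R^* .$$

*Hence $\widehat\rho\le(4\kappa+2)\mathcal R^*$ for all data. On $\mathcal E$, the certificate of any selected weights exceeds their realized error by at most $(8\kappa+4)\mathcal R^*$.*

A refusal for excess width at tolerance $\delta$ therefore says something about every method. No honest procedure can usually release, throughout the model, at a tolerance below $\delta/(4\kappa+2)$.

**Proposition 5.3 (Shape bounds).** *The parameter $\kappa$ is at most:*

- *$1$, if $p=1$ or the sets are translates of nonnegative multiples of one set;*
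- *$2$, if each set is the intersection of $\mathcal M$ with a ball centered in $\mathcal M$;*
- *$\sqrt p$, if the sets are axis-parallel boxes or ellipsoids, however elongated;*
- *$K+1$, for arbitrary sets.*

Thus the factor is six for balls, and at most ten for truncated balls, the shape used in the source paper's workflow.

**Proposition 5.4 (Efficient version).** *Given the anchors and diameters, a second-order cone program of size $O(K^2p)$ returns weights $w'$ and a number $R'$ with $\bar R(w')\le R'\le\frac92R^\circ$.*

Theorem 5.1 and its proof hold with $(w',R')$ in place of $(w^\circ,R^\circ)$. The quantity $|\langle w-w',\widehat\tau\rangle|+R'$ is then a selection-safe certificate that needs no gradient cells. On the simplex, its minimum with $R_\infty$ is valid at the same level.

### 5.3 The boundary of worst-case bias accounting

Let $B(w)=\sup_{\theta\in\Theta}|\theta_\star-\langle w,\theta_C\rangle|$. Any certificate that adds a noise allowance to a worst-case bias bound is at least $B(w)$, however $w$ was selected.

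**Theorem 5.5 (The shape factor has the right order).** *For each integer $n\ge2$ there is a planar archive with convex mechanism sets and $2n/\pi\le\kappa\le n$ such that $\inf_wB(w)\ge2/(\pi n)$, while $\widehat\rho\le5/n^2$ for all data. In particular,*

$$R^\circ\ge\inf_wB(w)\ge\kappa\,\mathcal R^*/8 .$$

In this archive the outcomes reveal the gradient, and the gradient reveals which source is nearly unbiased. The interval $\widehat I$ uses this information. The next results show that it does so in general.

### 5.4 Adaptation to the effect surface

Put

$$\Lambda=\frac Tt\le\Big\{1+\frac{p\log(1+4LD/\sigma)}{\log(4/\zeta)}\Big\}^{1/2},\qquad \mathcal G_\ell=\{f\in\mathcal F:\|\nabla f(x_\star)\|\le\ell\}.$$

**Theorem 5.6 (Adaptation to every local slope).** *Suppose the sets are connected, $\bar\kappa<\infty$, and $\zeta\le1/10$. For every $\ell\in[0,L]$ and every true surface $\mu\in\mathcal G_\ell$, on $\mathcal E$,*

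$$\widehat\rho\le(1920\bar\kappa^2+25\Lambda)\,\mathcal R^*(\mathcal G_\ell).$$

The rule does not know $\ell$, and $H$ is unrestricted.

Dependence on shape can be removed by allowing a second-order bias. Define

$$\gamma_j=\min\Big\{L,\ H\max_{m\in U_j}\|m-x_\star\|\Big\}.$$

Let $\mathcal R_+^*$ be the benchmark of Section 3.2 with each source envelope replaced by $\beta_i^+=\max(\beta_i,r_i\gamma_i)$.

**Theorem 5.7 (Adaptation for arbitrary shapes).** *Suppose the sets are connected and $\zeta\le1/10$. If the true surface $\mu$ lies in $\frac34\mathcal F$, then on $\mathcal E$,*

$$\widehat\rho\le28\Lambda\,\mathcal R_+^*(\{\mu\})+8Hr_\star^2 .$$

*If $H=0$, then for every true surface $\mu\in\mathcal F$, on $\mathcal E$,*

$$\widehat\rho\le28\Lambda\,\mathcal R^*(\{\mu\}).$$

Here the competitor may be designed for the true surface itself, provided it remains honest.

## 6 Worked Archives

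Three calculations illustrate the gains described in the introduction. In each, $s_i=s$ and $\beta_i=0$.

**Pooling.** Put all sources at the target's known mechanism. Then $R_\infty=s\sqrt{2\log(2K/\zeta)}$ for all simplex weights, whereas $\widehat\rho\le ts/\sqrt K$. The source paper obtains this rate only for weights chosen without the outcomes.

**Extrapolation.** Take $H=0$ and $\mathcal M=[0,2]$, with the target at $0$ and sources at $1$ and $2$. Every simplex vector has worst-case bias at least $L$. The weights $(2,-1)$ give $\widehat\rho\le\sqrt5\,ts$.

**A flat surface.** Take $H=0$ and $\mathcal M=U_\star=[-1,1]$, with $K/2$ sources at each endpoint, and let $\zeta\le1/10$. Lemma A.1 gives $\mathcal R^*\ge L$, so no honest interval of fixed length has a smaller half-length. Now surround each endpoint mean by an interval of half-length $ts\sqrt{2/K}$. The convex hull of these two intervals is honest. At slope $g$, its half-length is at most $|g|+2ts\sqrt{2/K}$ whenever both cover. Theorem 5.7 therefore gives, on $\mathcal E$,

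$$\widehat\rho\le28\Lambda\big(|g|+2ts\sqrt{2/K}\big).$$

At a flat surface this tends to zero as $K$ grows, although the target mechanism is completely unknown.

## 7 Discussion

For ball-shaped mechanism sets, protection against selection costs only a universal factor in the minimax half-length. Moreover, the archive can itself establish that mechanism uncertainty is harmless for a given target.

Several limits remain. The constants are not optimized, and we do not claim that $\Lambda$ is necessary. The full adaptive construction is exponential in $p$; Proposition 5.4 makes only the global guarantee efficient. For $H>0$, removing the shape factor requires the second-order allowance of Theorem 5.7. Optimality uses connected sets, although validity does not. Our coverage proof uses the independence in Assumption 3.3 and the fact that the sets are fixed before the outcomes. As in the source paper, coverage is not conditional on release, and the sets need external calibration.

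## References

Anonymous. When can experiments be reused? Certified transport, refusal, and causal bridging. Manuscript under review, 2026.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Advances in Mathematics*, 2021.

T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

Y. Bekri, A. Juditsky, and A. Nemirovski. On robust recovery of signals from indirect observations. arXiv:2309.06563, 2023.

R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41:802–837, 2013.

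T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32:552–576, 2004a.

T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32:1805–1840, 2004b.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

T. Ishihara and T. Kitagawa. Evidence aggregation for treatment choice. arXiv:2108.06473, 2021.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554, 1997.

## A Proofs of the Main Results

The class $\mathcal F$ is convex, symmetric and closed under adding constants. In particular, $a\mathcal F+b\mathcal F\subseteq\mathcal F$ when $|a|+|b|\le1$.

### A.1 Coverage and dominance

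*Proof of Theorem 5.1.* Condition on $\mathcal D$. For each fixed unit vector $e$, Assumption 3.3 and the Chernoff bound give

$$\mathbb P\Big(\Big|\sum_ie_i\xi_i/s_i\Big|>x\Big)\le2e^{-x^2/2}.$$

For $K\ge2$, independence shows that the first constraint in (4.3) holds with probability at least

$$(1-\zeta/K)^K\ge(1-\zeta/2)^2=1-\zeta+\zeta^2/4 .$$

The second fails with probability at most $2e^{-t^2/2}=\zeta^2/8$. The third fails with probability at most $2N^2e^{-T^2/2}=\zeta^2/8$. For $K=1$, the first constraint implies the others because $q\le t\le T$. In both cases $\mathbb P(\xi\in\Xi\mid\mathcal D)\ge1-\zeta$. Averaging and using Assumption 3.1 gives the bound on $\mathbb P(\mathcal E)$.

On $\mathcal E$, the vector $(\tau_\star,(\tau_i+b_i)_i)$ is compatible. Thus $\tau_\star\in\widehat I$, which gives (5.1).

Now fix any data and any compatible $\theta$, generated by $f\in\mathcal F$ and points $m_j\in U_j$. For simplex $\alpha$, expand $f(m_i)$ around $\bar m_\alpha$. The linear terms average to zero, so, as in the source paper's Lemma C.1,

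$$\Big|f(m_\star)-\sum_i\alpha_if(m_i)\Big|\le L\|m_\star-\bar m_\alpha\|+\frac H2\sum_i\alpha_i\|m_i-\bar m_\alpha\|^2 .$$

Compatibility gives $|\widehat\tau_i-f(m_i)|\le\beta_i+qs_i$. Hence $|\theta_\star-\langle\alpha,\widehat\tau\rangle|\le R_\infty(\alpha)$, and so $\widehat R(\alpha)\le R_\infty(\alpha)$.

Finally, $|f(m_j)-f(x_j)|\le Lr_j$. Symmetry of $\mathcal F$ and the second constraint in (4.3) give $|\theta_\star-\langle w^\circ,\widehat\tau\rangle|\le R^\circ$. Hence $\widehat\rho\le R^\circ$. □

### A.2 The minimax bound

Put $z=t/3$. For $\zeta\le1/10$ we have $t>3.84$. The next lemma is a standard two-point argument.

**Lemma A.1.** *Let $\zeta\le1/10$. If $d\in\Theta-\Theta(\mathcal G)$ and $\|d\|_s\le z$, then $|d_\star|\le2\mathcal R^*(\mathcal G)$. In particular, $\sigma\le2\mathcal R^*(\mathcal G)/z$.*

*Proof.* We first check that $z\le\Phi^{-1}(1-\zeta)$. Since $\zeta=4e^{-9z^2/4}$, this means $e^{9z^2/4}\{1-\Phi(z)\}\ge4$. It holds at $\zeta=1/10$, where $z<1.281<\Phi^{-1}(0.9)$. The left side increases for $z\ge1$, because the normal hazard is at most $z+1/z$. So it holds for all smaller $\zeta$.

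Write $d=\theta'-\theta$ with $\theta\in\Theta(\mathcal G)$ and $\theta'\in\Theta$, and let $J$ be honest. The Neyman–Pearson lemma gives

$$\mathbb P_\theta(\theta'_\star\notin J)\le\Phi\{\|d\|_s-\Phi^{-1}(1-\zeta)\}\le\tfrac12 .$$

Thus $J$ contains both $\theta_\star$ and $\theta_\star'$ with $\mathbb P_\theta$-probability at least $1/2-\zeta>1/3$. This event meets every event of probability at least $2/3$, which proves the first claim. For the second, add the constant $z\sigma$ to a surface in $\mathcal G$. □

*Proof of Theorem 5.2.* The interval $\widehat I$ is honest and $\widehat\rho\le R^\circ$, so $\mathcal R^*\le R^\circ$.

*Step 1: duality.* Call $(f,a,v)$ admissible if $f\in\mathcal F$, $|a_i|\le\beta_i+Lr_i$ for all $i$, and $\|v\|\le t$. Define

$$\varphi(y)=\sup\{f(x_\star):(f,a,v)\text{ admissible},\ f(x_i)+a_i+s_iv_i=y_i\text{ for all }i\}.$$

This function is concave. It is never $+\infty$, since $f(x_\star)\le f(x_1)+LD$, and it is finite near zero. It therefore has a supergradient $w$ at zero. For every admissible triple,

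$$f(x_\star)-\sum_iw_i\{f(x_i)+a_i+s_iv_i\}\le\varphi(0).$$

Constant functions force $\sum_iw_i=1$. Taking the supremum on the left gives

$$R^\circ\le\bar R(w)\le\varphi(0)+Lr_\star . \tag{A.1}$$

*Step 2: realization in the model.* Take an admissible triple with $f(x_i)+a_i+s_iv_i=0$ for all $i$. Put

$$\epsilon=\frac1{2\kappa+1},\qquad\nu=(1-\epsilon)L\langle u_0,\cdot\rangle,\qquad\mu'=\nu+\epsilon f .$$

Both $\nu$ and $\mu'$ lie in $\mathcal F$. By connectedness, $\nu(U_j)$ is an interval centered at $\nu(x_j)$. Its half-length is at least $(1-\epsilon)Lr_j/(2\kappa)=\epsilon Lr_j$. Consequently $\Theta(\nu)$ contains the vector with coordinates

$$\theta_i=\nu(x_i)-\epsilon a_i,\qquad\theta_\star=\nu(x_\star)-\epsilon Lr_\star .$$

Let $\theta'_j=\mu'(x_j)$ and $d=\theta'-\theta$. Then $d_i=-\epsilon s_iv_i$, so $\|d\|_s\le\epsilon t\le z$ because $\kappa\ge1$. Also $d_\star=\epsilon\{f(x_\star)+Lr_\star\}$. Apply Lemma A.1, take the supremum over triples, and use (A.1). This gives $\epsilon R^\circ\le2\mathcal R^*$. □

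*Proof of Proposition 5.3.* For $p=1$, width equals diameter. For copies of one set, take $u$ along a diameter of that set.

For truncated balls, take $u$ along a diameter of $\mathcal M$. Let $U_j$ have center $c_j$ and radius $\rho_j$, where we may assume $\rho_j\le D$. Then $U_j$ contains $c_j+(\rho_j/D)(\mathcal M-c_j)$. Hence $\operatorname{wid}_j(u)\ge\rho_j\ge r_j/2$.

For axis-parallel sets, take $u=(1,\dots,1)/\sqrt p$. A box with side lengths $a$ has width $\|a\|_1/\sqrt p$ and diameter $\|a\|_2$. An ellipsoid with axis lengths $a$ has width $\|a\|_2/\sqrt p$ and diameter $\|a\|_\infty$.

The last bound uses the sign argument of Bang (1951). Choose a unit vector $v_j$ along a diameter of each $U_j$, arbitrary for singletons. Orient them to maximize the norm of $y=\sum_jv_j$. The inequality $\|y-2v_j\|\le\|y\|$ gives $\langle y,v_j\rangle\ge1$. Since $\|y\|\le K+1$, the direction $y/\|y\|$ works. □

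### A.3 The efficient version

*Proof of Proposition 5.4.* Let $\psi(a)=\int_0^a\min(Hv,2L)\,dv$ and $\delta_{jk}=\|x_j-x_k\|$. Consider arrays $(y_j,g_j)_j$ satisfying, for all pairs of anchors,

$$\|g_j\|\le L,\qquad\|g_j-g_k\|\le\psi'(\delta_{jk}),\qquad|y_k-y_j-\langle g_j,x_k-x_j\rangle|\le\psi(\delta_{jk}). \tag{A.2}$$

Let $A'(w)$ be the supremum of $y_\star-\sum_iw_iy_i$ over these arrays. The values and gradients of any $f\in\mathcal F$ satisfy (A.2), so $A\le A'$.

The feasible set is a linear preimage of a product of centered balls, whose relative interior contains zero. Conic duality therefore expresses $A'(w)$ as the minimum of a weighted sum of multiplier norms under linear equations. Minimizing (4.1) with $A'$ in place of $A$ is thus a cone program of the stated size. It remains to show $A'\le\frac92A$. We adapt the convex-envelope extension of Azagra et al. (2018) and Azagra & Mudarra (2021).

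Fix an array and put $\pi_j(x)=y_j+\langle g_j,x-x_j\rangle$. If $a=\|x-x_j\|\le b=\|x-x_k\|$, then $\delta_{jk}+a\le\frac32(a+b)$. Since $\psi$ is convex and nondecreasing,

$$|\pi_j(x)-\pi_k(x)|\le\psi(\delta_{jk})+a\psi'(\delta_{jk})\le\psi(\delta_{jk}+a)\le\tfrac12\psi(3a)+\tfrac12\psi(3b).$$

Hence the functions

$$F^+=\min_j\{\pi_j+\tfrac12\psi(3\|\cdot-x_j\|)\},\qquad F^-=\max_j\{\pi_j-\tfrac12\psi(3\|\cdot-x_j\|)\}$$

satisfy $F^-\le F^+$ on $\mathbb R^p$, and both equal $y_j$ at $x_j$. Put $c=9H/4$. Then $F^+$ is $4L$-Lipschitz, $F^+-c\|\cdot\|^2$ is concave, and $F^-+c\|\cdot\|^2$ is convex. Define

$$F(x)=\inf_Z\mathbb E\{F^+(x+Z)+c\|Z\|^2\},$$

where $Z$ ranges over finitely supported centered random vectors. Jensen's inequality and the choice $Z=0$ give $F^-\le F\le F^+$. Averages and infima preserve the Lipschitz bound and the concavity of $F-c\|\cdot\|^2$. Moreover, $F+c\|\cdot\|^2$ is the convex envelope of $F^++c\|\cdot\|^2$, so it is convex. These two curvature bounds imply that $F$ is $C^1$ with $2c$-Lipschitz gradient. Thus $F(x_j)=y_j$ and $\frac29F\in\mathcal F$. □

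### A.4 Necessity of the shape factor

*Proof of Theorem 5.5.* Let $\mathcal M$ be the unit disc, $L=1$, $H=0$ and $U_\star=\{0\}$. For $1\le i\le n$, let $v_i$ be the unit vector at angle $\pi i/n$, and put $U_i=[-v_i/n,v_i/n]$ and $\beta_i=0$. Add four point sources at $(\pm1,0)$ and $(0,\pm1)$, with $\beta_i=1/n$. Choose all $s_i\le1/(qn^2)$. Then $\kappa=1/\sin(\pi/(2n))\in[2n/\pi,n]$.

If $\sum_iw_i\ne1$, constants give $B(w)=\infty$. Otherwise, for each unit vector $g$, the surface $\langle g,\cdot\rangle$ gives

$$B(w)\ge\frac1n\sum_{i\le n}|w_i||\langle g,v_i\rangle|+\frac1n\sum_{i>n}|w_i|-\sum_{i>n}w_i\langle g,x_i\rangle .$$

Averaging $g$ over the circle yields $B(w)\ge2\|w\|_1/(\pi n)\ge2/(\pi n)$.

Take two compatible vectors, with surfaces $a+\langle g,\cdot\rangle$ and $a'+\langle g',\cdot\rangle$. Their source coordinates differ by at most $2/n^2\le1/n$. The point sources give $|(a-a')\pm(g-g')_k|\le3/n$ for $k=1,2$, so $\|g-g'\|\le3\sqrt2/n$. Some $i\le n$ has $|\langle g,v_i\rangle|\le\pi/(2n)$. That source gives

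$$|a-a'|\le\frac2{n^2}+\frac{|\langle g,v_i\rangle|+|\langle g',v_i\rangle|}n\le\frac{2+\pi+3\sqrt2}{n^2}<\frac{10}{n^2}.$$

Thus $\widehat\rho\le5/n^2$ for all data, and so $\mathcal R^*\le5/n^2$. The last claim follows from $2/\pi>5/8$. □

### A.5 Three lemmas for adaptation

Translate so that $x_\star=0$. Fix $k$ such that the true surface $\mu$ lies in $\mathcal F_k$.

**Lemma A.2 (Reduction to pairs).** *On $\mathcal E$,*

$$\widehat\rho\le\sup\{|d_\star|:d\in P_{k'}-P_k\text{ for some }k',\ \|d\|_s\le3T\}.$$

*Proof.* The true vector $\theta\in P_k$ is compatible. Any other compatible $\theta'$ lies in some $P_{k'}$. By (4.3), $|\sum_ie_i^{kk'}(\theta'_i-\theta_i)/s_i|\le2T$. Then (4.2) forces $\theta'_\star-\theta_\star\le\Omega_{kk'}$. Likewise $\theta_\star-\theta'_\star\le\Omega_{k'k}$. Both bounds are at most the stated supremum. □

For a unit vector $u$, let $m_j^+$ maximize and $m_j^-$ minimize $\langle u,\cdot\rangle$ on $U_j$. Put $E_j=\beta_j+2r_j\gamma_j+\sigma$.

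**Lemma A.3 (One surface represents a mixture).** *Let $g=\|g\|u\in Q_{k'}$ and $\theta\in P_{k'}$. There is $f\in\mathcal F_{k'}$ such that, for all $j$,*

$$f(m_j^-)-E_j\le\theta_j\le f(m_j^+)+E_j, \tag{A.3}$$

$$|\theta_j-f(m)|\le E_j+r_j\|g\|\qquad\text{for all }m\in U_j. \tag{A.4}$$

*Proof.* Every $f\in\mathcal F_{k'}$ satisfies $\|\nabla f-g\|\le2\gamma_j+\sigma/D$ on $\operatorname{conv}U_j$. Hence

$$|f(m)-f(m')-\langle g,m-m'\rangle|\le2r_j\gamma_j+\sigma\qquad(m,m'\in U_j).$$

This proves both claims when $\theta\in\Theta(f)$. Both are convex conditions on the pair $(\theta,f)$, and $\mathcal F_{k'}$ is convex. They therefore extend to $P_{k'}$ by averaging. □

The next lemma supplies a surface that is nearly flat at the target but rises across every mechanism set.

**Lemma A.4 (A common ramp).** *Suppose $\bar\kappa<\infty$. For every unit $u$ and $\ell\in[0,L]$, there is $\nu\in\frac12\mathcal F$ with $\|\nabla\nu(0)\|\le\ell$ and*

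$$\nu(m_j^+)-\nu(m_j^-)\ge\frac{r_j(4\gamma_j+\ell)}{960\bar\kappa^2}\qquad\text{for all }j.$$

*Proof.* Let $\phi(r)=LHr/(L+Hr)$. Direct calculation gives

$$\phi\ge\tfrac12\min(L,Hr),\quad0\le r\phi'\le\phi,\quad\phi+r\phi'\le L,\quad\phi'\le H,\quad r|\phi''|\le H .$$

Define $\nu_0(x)=\langle u,x\rangle\phi(\|x\|)$. With $r=\|x\|$ and $\hat x=x/r$,

$$\nabla\nu_0=\phi\,u+r\phi'\langle u,\hat x\rangle\hat x,$$

$$\nabla^2\nu_0=\phi'(u\hat x^\top+\hat xu^\top)+\langle u,\hat x\rangle\{r\phi''\hat x\hat x^\top+\phi'(I-\hat x\hat x^\top)\}.$$

The gradient is continuous at the origin and vanishes there. It has norm at most $L$ and is $3H$-Lipschitz. Let $S$ be the linear map that fixes $u$ and multiplies $u^\perp$ by $1/\bar\kappa$. Set

$$\nu(m)=\tfrac\ell4\langle u,m\rangle+\tfrac16\nu_0(Sm).$$

Since $\|S\|\le1$, we have $\nu\in\frac12\mathcal F$. Also $\nabla\nu(0)=\ell u/4$.

Fix $j$ with $r_j>0$. Put $v=m_j^+-m_j^-$ and $a=\langle u,v\rangle\ge r_j/\bar\kappa$. The component of $Sv$ orthogonal to $u$ has norm at most $a$. With $c=\langle u,\hat x\rangle$, it follows that

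$$c\langle\hat x,Sv\rangle\ge-|c|\sqrt{1-c^2}\,a\ge-a/2 .$$

Therefore

$$\langle\nabla\nu_0(x),Sv\rangle\ge\tfrac a2\phi(\|x\|)\qquad\text{for all }x. \tag{A.5}$$

Let $m_\lambda=m_j^-+\lambda v$ for $\lambda\in[0,1]$, and let $M=\max_{m\in U_j}\|m\|$. Always $\|Sm_\lambda\|\ge(M-r_j)/\bar\kappa$. On a set of $\lambda$ of measure at least $1/2$, we also have $\|Sm_\lambda\|\ge|\langle u,m_\lambda\rangle|\ge a/4\ge r_j/(4\bar\kappa)$. On that set $\|Sm_\lambda\|\ge M/(5\bar\kappa)$, so $\phi(\|Sm_\lambda\|)\ge\gamma_j/(10\bar\kappa)$. Integrating (A.5) along $Sm_\lambda$ gives

$$\nu(m_j^+)-\nu(m_j^-)\ge\frac{\ell r_j}{4\bar\kappa}+\frac{r_j\gamma_j}{240\bar\kappa^2},$$

which implies the claim. □

### A.6 The adaptive bounds

By Lemma A.2, it suffices to bound $|d_\star|$ when $d=\theta'-\theta$, $\theta\in P_k$, $\theta'\in P_{k'}$ and $\|d\|_s\le3T$. Note that changing every source coordinate by at most $\sigma$ changes $\|\cdot\|_s$ by at most one.

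*Proof of Theorem 5.6.* Choose $g'\in Q_{k'}$ and a unit $u$ with $g'=\|g'\|u$. The points $m_j^\pm$ refer to this $u$. Apply (A.3) to $\theta'$, obtaining a surface $f_1$. Apply (A.4) to $\theta$ with $g=\nabla\mu(0)$, obtaining $f_0$. With $h=f_1-f_0\in2\mathcal F$ and $V_j=2\beta_j+r_j(4\gamma_j+\ell)$, we get

$$h(m_j^-)-V_j-2\sigma\le d_j\le h(m_j^+)+V_j+2\sigma . \tag{A.6}$$

Take $\nu$ from Lemma A.4, and set

$$\epsilon=\min\Big\{\frac1{960\bar\kappa^2},\frac z{3T+2}\Big\},\qquad\mu'=\nu+\epsilon h .$$

Then $\nu\in\mathcal G_\ell$ and $\mu'\in\mathcal F$. The set $\Theta(\mu')-\Theta(\nu)$ is a product of intervals. By Lemma A.4 and (A.6), the upper endpoint of its $j$th factor is at least

$$\mu'(m_j^+)-\nu(m_j^-)+2\beta_j\ge\epsilon\{h(m_j^+)+V_j\}\ge\epsilon(d_j-2\sigma).$$

The lower endpoint is at most

$$\mu'(m_j^-)-\nu(m_j^+)-2\beta_j\le\epsilon\{h(m_j^-)-V_j\}\le\epsilon(d_j+2\sigma).$$

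The product therefore contains some $\tilde d$ with $|\tilde d_j-\epsilon d_j|\le2\epsilon\sigma$ for all $j$. It satisfies $\|\tilde d\|_s\le\epsilon(3T+2)\le z$. Both parts of Lemma A.1 now give

$$|d_\star|\le\frac{2\mathcal R^*(\mathcal G_\ell)}\epsilon+2\sigma\le\Big(1920\bar\kappa^2+\frac{6T+8}z\Big)\mathcal R^*(\mathcal G_\ell).$$

Finally, $(6T+8)/z=18\Lambda+24/t\le25\Lambda$. □

*Proof of Theorem 5.7.* Apply (A.3) to $\theta$ and to $\theta'$. By connectedness, there are $f_0\in\mathcal F_k$, $f_1\in\mathcal F_{k'}$ and points $a_j,a_j'\in U_j$ with

$$|\theta_j-f_0(a_j)|\le E_j,\qquad|\theta'_j-f_1(a'_j)|\le E_j .$$

Put $\epsilon=z/(3T+3)\le1/9$. We claim that there is a function $h$ with $\mu'=\mu+\epsilon h\in\mathcal F$ and

$$\big|d_j-\{h(a_j')+\mu(a_j')-\mu(a_j)\}\big|\le2\beta_j+8r_j\gamma_j+3\sigma . \tag{A.7}$$

If $\mu\in\frac34\mathcal F$, take $h=f_1-f_0$. Then $\mu'\in\mathcal F$ because $3/4+2/9<1$. Since $f_0$ and $\mu$ share a cell, $f_0-\mu$ has gradient norm at most $4\gamma_j+\sigma/D$ on $\operatorname{conv}U_j$. It thus varies by at most $4r_j\gamma_j+\sigma$ on $U_j$, and (A.7) follows.

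If $H=0$, the affine function $f_0-\mu$ stays within $\sigma$ of the constant $c=f_0(0)-\mu(0)$. Take $h=f_1-c-\mu$. Then (A.7) holds, and $\mu'$ is a convex combination of $\mu$ and $f_1-c$. This proves the claim.

By connectedness, choose $c_j\in U_j$ with $\mu(c_j)=(1-\epsilon)\mu(a_j')+\epsilon\mu(a_j)$. Then

$$\mu'(a_j')-\mu(c_j)=\epsilon\{h(a_j')+\mu(a_j')-\mu(a_j)\}.$$

For each source, $\epsilon(2\beta_i+8r_i\gamma_i)\le2\beta_i^+$, so that part of the error in (A.7) can be absorbed by the two nuisance biases. In the model with envelopes $\beta_i^+$, there is therefore $\tilde d\in\Theta(\mu')-\Theta(\mu)$ with

$$|\tilde d_i-\epsilon d_i|\le3\epsilon\sigma,\qquad|\tilde d_\star-\epsilon d_\star|\le\epsilon(8r_\star\gamma_\star+3\sigma).$$

Thus $\|\tilde d\|_s\le\epsilon(3T+3)=z$. Apply Lemma A.1 in that model and use $\gamma_\star\le Hr_\star$ to obtain

$$|d_\star|\le\frac{6T+12}z\,\mathcal R_+^*(\{\mu\})+8Hr_\star^2\le28\Lambda\,\mathcal R_+^*(\{\mu\})+8Hr_\star^2 .$$

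When $H=0$, every $\gamma_j$ is zero and $\mathcal R_+^*=\mathcal R^*$. □
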